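# The Chvátal rank of the triplet formulation for the single row facility layout problem is Θ(n⁵)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single row facility layout problem (SRFLP) asks for an order of $n$ departments along a line that minimizes a weighted sum of their distances. Sanjeevi and Kianfar proved that Amaral's triplet polytope for this problem has dimension $n(n-1)(n-2)/3$ and that Amaral's clique-type inequalities define facets. We determine how far these facets are from a complete description, as measured by rounds of Chvátal–Gomory cuts. With or without them, the linear relaxation has Chvátal rank $\Theta(n^5)$. The lower bound persists if one first adds any valid inequalities with integer coefficients of absolute value at most $2^{cn^3}$, where $c>0$ is a small constant. It is attained by the objective function of an SRFLP instance: for every large $n$ there is an instance whose linear programming bound stays strictly below the optimum for $\Omega(n^5)$ rounds. This instance uses large numbers but has polynomial encoding length.

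*Keywords:* Single row facility layout problem; Betweenness; Polyhedron; Chvátal rank; Cutting plane

## 1. Introduction

An instance of the single row facility layout problem (SRFLP) consists of departments $N=\{1,\dots,n\}$, positive lengths $l_i$, and nonnegative weights $c_{ij}$. A permutation $\pi$ places the departments side by side on a line. If $z_{ij}^\pi$ is the distance between the centers of $i$ and $j$, the problem is

$$\min_\pi \sum_{i<j}c_{ij}z_{ij}^\pi .$$

The problem goes back to Simmons [14], and with unit lengths it is the minimum linear arrangement problem. Exact approaches include semidefinite relaxations [3] and cutting planes in the distance variables [2]. Amaral [1] introduced the *triplet formulation*, whose variables record which of three departments lies between the other two. Caprara et al. [5] used such variables for linear arrangement.

Amaral's linear program was exact on all instances tested in [1]. Sanjeevi and Kianfar [12] supported this observation by computing the dimension of the triplet polytope and proving that Amaral's clique-type inequalities define facets. They suggested looking for further classes of inequalities. We ask how much remains to be found, and use the Chvátal rank [6] as the measure.

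Chvátal, Cook and Hartmann [7] proved rank lower bounds for several classical relaxations. Their bounds are at most linear in the number of variables. For polytopes in $[0,1]^d$, Eisenbrand and Schulz [9] proved the upper bound $O(d^2\log d)$, and Del Pia [8] improved it to $O(d^2)$. Rothvoß and Sanità [11] attained $\Omega(d^2)$ with a polytope constructed for that purpose. For the triplet formulation the general upper bound is $O(n^6)$, and we know of no earlier bounds specific to it.

We prove that the rank is $\Theta(n^5)$, which is the $5/3$ power of the dimension. The order of the rank does not change if we add the facets of [12], or even all valid inequalities with at most $c'n^3/\log n$ nonzero coefficients, for a small constant $c'>0$. Moreover, $\Omega(n^5)$ rounds are needed to reach the optimal value of a single SRFLP instance with large data. This is a stronger statement than a bound on the rank, because SRFLP objectives form a family with only $O(n^2)$ parameters.

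Our upper bound refines the arguments of [8,9]. For the lower bound we follow a fractional point along a ray, as in [7,11], and we take from [11] the idea of slowing it down by poor Diophantine approximation. The main task is to produce this behavior inside the given polytope, with an SRFLP objective and without logarithmic losses.

The paper is organized as follows. Section 2 recalls the formulation and the Chvátal closure. Section 3 proves the upper bound. Section 4 shows that SRFLP objectives can simulate a class of cubic polynomials, and gives two estimates for cubic polynomials. Section 5 proves the lower bound, and Section 6 concludes.

## 2. Triplet polytope, its relaxations and their rank

For distinct $i,j,k\in N$, the variable $\lambda_{ijk}=\lambda_{jik}$ is 1 if $k$ lies between $i$ and $j$, and 0 otherwise. There are $n'=n(n-1)(n-2)/2$ variables. Let $\lambda^\pi$ be the vector of a permutation $\pi$, let $P^1$ be the set of these vectors, and let $K=\operatorname{conv}(P^1)$ be the *triplet polytope*. The distances, and hence the cost, are affine functions of $\lambda$:

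$$z_{ij}(\lambda)=\tfrac12(l_i+l_j)+\sum_{k\ne i,j}l_k\lambda_{ijk}.$$

Let $R$ be the polytope defined by the following constraints from [1], for all distinct $i,j,k,d$:

$$0\le\lambda_{ijk}\le1, \tag{1}$$
$$\lambda_{ijk}+\lambda_{ikj}+\lambda_{jki}=1, \tag{2}$$
$$\lambda_{ijd}\le\lambda_{ikd}+\lambda_{jkd}, \tag{3}$$
$$\lambda_{ijd}+\lambda_{ikd}+\lambda_{jkd}\le2. \tag{4}$$

The facets studied in [12] are

$$\sum_{\{i,j\}\subseteq S_1}\lambda_{ijd}+\sum_{\{i,j\}\subseteq S_2}\lambda_{ijd}\le\sum_{i\in S_1,\,j\in S_2}\lambda_{ijd}, \tag{5}$$

where $S_1,S_2\subseteq N\setminus\{d\}$ are disjoint and $|S_1|=|S_2|+1\ge2$.

A *relaxation* is a rational polytope $Q$ with $K\subseteq Q\subseteq R$. The *Chvátal closure* of a rational polytope $Q\subseteq\mathbb R^{n'}$ is

$$Q'=\{\lambda: a\cdot\lambda\le\lfloor\max\nolimits_{y\in Q}a\cdot y\rfloor\ \text{ for all }a\in\mathbb Z^{n'}\}.$$

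Put $Q^{(0)}=Q$ and $Q^{(t+1)}=(Q^{(t)})'$. The *rank* of a relaxation is the least $t$ with $Q^{(t)}=K$. We use two standard facts.

* **(F1)** $Q'$ is a rational polytope, and $C'=Q'\cap C$ for every face $C$ of $Q$ [13, Chapter 23]. Hence $C^{(t)}=Q^{(t)}\cap C$.
* **(F2)** Every 0/1 polytope in $\mathbb R^s$ is described by inequalities with integer coefficients of absolute value $2^{O(s\log s)}$. This follows from Cramer's rule and Hadamard's inequality; see [8,9].

We call the $h=(n-1)(n-2)$ variables $\lambda_{1jd}$ the *key variables*.

**Lemma 1.** *If $\lambda\in R$ and all key variables are integers, then $\lambda\in P^1$.*

**Proof.** If $\lambda_{rid},\lambda_{rjd}\in\{0,1\}$, then (1), (3) and (4) force $\lambda_{ijd}=|\lambda_{rid}-\lambda_{rjd}|$. Taking $r=1$ and then using (2) shows that $\lambda$ is integral. The same identity now gives, for each $d$, signs $y_{id}$ with $(-1)^{\lambda_{ijd}}=y_{id}y_{jd}$.

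By (2), the product of the three signs $-y_{ij}y_{ji}$ around any triangle is 1. Hence $-y_{ij}y_{ji}=\chi_i\chi_j$ for some signs $\chi_i$. Say that $i$ precedes $d$ if $\chi_dy_{id}=1$. This defines a tournament in which $\lambda_{ijd}=1$ if and only if exactly one of $i,j$ precedes $d$. A directed triangle would violate (2), so the tournament is a linear order. □

## 3. Upper bound on the rank

Let

$$\|e\|_Q=\max_{\lambda\in Q}e\cdot\lambda-\min_{\lambda\in Q}e\cdot\lambda$$

be the width of $Q$ in direction $e$. This is a seminorm. An integer vector $a$ is *saturated* in a polytope if the polytope is empty or the maximum of $a\cdot\lambda$ over it is attained at an integer point. The next lemma adapts the induction of [9] by branching on the key variables only.

**Lemma 2.** *Let $Q$ be a relaxation, and let $a_0=0,a_1,\dots,a_m$ be integer vectors. Suppose that $\|a_i-\mu_ia_{i-1}\|_Q\le g_i$ for reals $\mu_i\ge0$ and positive integers $g_i$. Put $g=\max_i g_i$. Then $a_m$ is saturated in $Q^{(t)}$ for $t=h+2\sum_ig_i+2hg$.*

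**Proof.** List the key variables as $v_1,\dots,v_h$. A *cell of level $j$* is a face of $Q$ obtained by fixing $v_{j+1},\dots,v_h$ to values in $\{0,1\}$. For $j\ge1$ it has two subcells, given by $v_j=0$ and $v_j=1$. By Lemma 1, a cell of level 0 is empty or is a single point of $P^1$.

A polytope on which $0<v_j<1$ has empty closure. By (F1) and induction, a cell of level $j$ without integer points therefore becomes empty after $j$ rounds.

We claim that $a_i$ is saturated in every cell $C$ of level $j$ after

$$t(i,j)=h+2(g_1+\dots+g_i)+2jg$$

rounds. This is clear if $i=0$, if $j=0$, or if $C$ has no integer point. Otherwise let $\alpha$ be the maximum of $a_i\cdot\lambda$ over $C\cap P^1$, and put $t'=t(i,j)-2g_i$. By induction, after $t'$ rounds $a_{i-1}$ is saturated in $C$ and $a_i$ is saturated in both subcells. If $\lambda^*\in C\cap P^1$ maximizes $a_{i-1}\cdot\lambda$, then

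$$a_i\cdot\lambda\le a_i\cdot\lambda^*+g_i\le\alpha+g_i\qquad\text{for all }\lambda\in C^{(t')}.$$

Now suppose that $a_i\cdot\lambda\le\beta$ is valid for $C^{(t)}$, where $t\ge t'$ and $\beta>\alpha$ is an integer. The face on which equality holds misses both subcells, so its closure is empty. By (F1), $a_i\cdot\lambda<\beta$ on $C^{(t+1)}$, and so $a_i\cdot\lambda\le\beta-1$ on $C^{(t+2)}$. Thus $2g_i$ further rounds suffice, which proves the claim. The lemma is the case $i=m$, $j=h$. □

**Lemma 3.** *For a uniformly random $\chi\in\{\pm1\}^{n'}$, we have $\mathbb E\|\chi\|_K=O(n^2)$.*

**Proof.** We use chaining. For $0\le s\le\lceil\log_2n\rceil$, assign the department in position $r\in\{0,\dots,n-1\}$ of $\pi$ to bucket $\lfloor2^sr/n\rfloor$. Obtain $\lambda^{\pi,s}$ from $\lambda^\pi$ by zeroing every coordinate whose three departments are not in distinct buckets. The first of these vectors is 0 and the last is $\lambda^\pi$.

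The difference $\lambda^{\pi,s}-\lambda^{\pi,s-1}$ is a 0/1 vector determined by the buckets at level $s$, so it takes at most $2^{sn}$ values. It has at most $n^32^{-s}$ ones, because at most $n^22^{-s}$ pairs share a bucket at level $s-1$. The usual bound for the maximum of subgaussian variables gives

$$\mathbb E\max_\pi|\chi\cdot(\lambda^{\pi,s}-\lambda^{\pi,s-1})|=O\big(n^2\sqrt{s2^{-s}}\big).$$

Summing over $s$ proves the lemma. □

The next proof chooses one approximation of a facet normal in each window of scales, so that the errors are summable. This idea is due to Del Pia [8]. We need it for a general seminorm.

**Theorem 4.** *Every relaxation has rank $O(n^5)$.*

**Proof.** Apply Lemma 2 with $m=1$ and $g_1=n'$. After $O(hn')=O(n^5)$ rounds, every vector in $\{\pm1\}^{n'}$ is saturated. Call the resulting relaxation $Q$, and write $\|\cdot\|=\|\cdot\|_Q$. By Lemma 3, $\mathbb E\|\chi\|\le D$ for some $D=\Theta(n^2)$.

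Round a real vector $y$ randomly and without bias, coordinate by coordinate. The error $e$ has independent entries in $[-1,1]$ with mean zero. We can therefore write $e=\mathbb E[\chi\mid e]$ with $\chi$ uniform on $\{\pm1\}^{n'}$. By Jensen's inequality $\mathbb E\|e\|\le D$. So every real vector is within distance $D$ of $\mathbb Z^{n'}$.

Let $a$ be a normal vector from the description of $K$ given by (F2). For $k\ge1$ put

$$r_k=\inf\{\|\theta a-b\|:\ 2^{-k}\le\theta\le2^{1-k},\ b\in\mathbb Z^{n'}\}\le D.$$

Fix $r>0$, and let $S$ be a finite set of indices of equal parity with $r_k>r$. For each $T\subseteq S$, translate $\frac32\sum_{k\in T}2^{-k}a$ by an integer vector into the ball of radius $D$ about 0.

Take two different subsets, and let $k$ be the least element of their symmetric difference. Up to an integer vector, their points differ by $\pm\theta a$ with $2^{-k}\le\theta\le2^{1-k}$. These points are thus more than $r$ apart, and the volume bound for packings gives $2^{|S|}\le(1+2D/r)^{n'}$. Consequently

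$$\sum_kr_k=\int_0^D|\{k:r_k>r\}|\,dr\le2n'\int_0^D\log_2(1+2D/r)\,dr=O(n'D).$$

Choose $m=O(n'\log n')$ with $2^{-m}\|a\|\le1$. Put $(\theta_0,b_0)=(1,a)$ and $(\theta_m,b_m)=(2^{-m},0)$. For $0<k<m$, choose $(\theta_k,b_k)$ attaining $r_k$ to within 1. With $e_k=\|\theta_ka-b_k\|$ we have

$$\|b_{k-1}-(\theta_{k-1}/\theta_k)b_k\|\le e_{k-1}+4e_k .$$

Lemma 2, applied to $b_m,\dots,b_0$, shows that $a$ is saturated after $O(n'D+m+hD)=O(n^5)$ further rounds. □

## 4. Cubic polynomials and SRFLP instances

Polynomials on $\{0,1\}^m$ are identified with their multilinear forms. *Cubic* means of degree at most three, and *quadratic* means of degree at most two. We first show that an SRFLP objective can simulate a cubic polynomial that is built from few linear forms.

**Lemma 5.** *Let $F=H_0+\sum_{g=1}^\kappa L_gH_g$ be a polynomial on $\{0,1\}^m$, where the $H_g$ are rational quadratic polynomials and the $L_g$ are linear forms with nonnegative integer coefficients. For every $n\ge8(\kappa+1)m+1$ there are an SRFLP instance with $n$ departments, a constant $C_0$, and permutations $\pi(\omega)$ for $\omega\in\{0,1\}^m$, such that:*

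*(i) every coordinate of $\lambda^{\pi(\omega)}$ is a cubic polynomial in $\omega$ with integer coefficients;*

*(ii) $\pi(\omega)$ has cost $C_0+F(\omega)$, and the optimal cost is $C_0+\min F$.*

*The lengths are integers and the weights are rational. The encoding length is polynomial in $n$ and in that of the $L_g$ and $H_g$.*

**Proof.** Put $L_0=0$. For each layer $g=0,\dots,\kappa$ and each index $i=1,\dots,m$, create two *pairs* of departments, a *writer* and a *reader*. The members of a pair $p$ are called $p^0$ and $p^1$. Let $W_g$ and $V_g$ be the lists of writers and readers in layer $g$. Give each pair a left slot and a right slot according to the sequence

$$W_\kappa V_\kappa\ \cdots\ W_1V_1\ W_0V_0\ \big|\ W_0V_0\ W_1V_1\ \cdots\ W_\kappa V_\kappa .$$

The remaining departments are *separators*. Place one between any two consecutive slots, one at the left end, and the rest at the right end. The *middle separator* is the one at the bar.

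In $\pi(\omega)$, a pair $p$ with index $i$ puts $p^{\omega_i}$ in its right slot and its other member in its left slot. The order of three departments depends on at most three bits, which proves (i).

All lengths are 1, with the following exception. If $p$ is the writer with index $i$ in layer $g$, then $p^1$ has length 1 plus the coefficient of $\omega_i$ in $L_g$.

We first allow weights of either sign. Put $\chi_i=2\omega_i-1$, and let $p,o$ be readers in layer $g$ with indices $i\ne j$. In $\pi(\omega)$, the distance from the later of their left slots to the earlier of their right slots is $D_{gij}+L_g(\omega)$, where $D_{gij}>0$ is a constant. Indeed, this interval contains both slots of every pair in a lower layer, and it contains the right slots of $W_g$ but not the left ones. Hence

$$z_{p^1o^0}+z_{p^0o^1}-z_{p^0o^0}-z_{p^1o^1}=2\chi_i\chi_j\big(D_{gij}+L_g(\omega)\big).$$

Taking $g=0$ expresses $\chi_i\chi_j$ as a linear combination of distances. The other layers then express $\chi_i\chi_jL_g$.

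If $f$ is the leftmost separator and $p$ is the reader with index $i$ in layer 0, then $z_{fp^1}-z_{fp^0}$ is a positive constant times $\chi_i$. The functions $1$, $\chi_i$, $\chi_i\chi_j$ and $\chi_i\chi_jL_g$ span a space containing $F$. So there are weights for which $\pi(\omega)$ costs $F(\omega)$ plus a constant.

Next we exclude the other permutations. Impose the following betweenness conditions.

* Any three separators have their prescribed middle element.
* Both members of a pair lie between the separator just before its left slot and the separator just after its right slot.
* The separator just after the left slot of a pair, and the separator just before its right slot, both lie between its two members.
* If pairs $p\ne o$ have the same index, the middle separator lies between $p^0$ and $o^1$.

Exactly the permutations $\pi(\omega)$ and their reversals satisfy all these conditions. The expression $z_{ik}+z_{kj}-z_{ij}$ is 0 if $k$ lies between $i$ and $j$, and is at least 2 otherwise. Adding a large multiple of this expression for each condition gives (ii).

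Finally, $\sum_{i<j}l_il_jz_{ij}$ is constant by (2). Adding a large multiple of it makes all weights nonnegative. Each large multiplier can be bounded using the total length and the sum of the absolute values of the preceding weights, so the encoding length is polynomial. □

For a tensor $G$ of order three, let $\|G\|_{\rm op}$ be the maximum of its trilinear form over triples of Euclidean unit vectors. The next lemma bounds the trilinear part of a polynomial using only its nonnegativity and its mean. The proof uses Krivine's rounding [10].

**Lemma 6.** *Let $\varphi$ be a nonnegative cubic polynomial on a 0/1 cube, with mean $\bar\varphi$. Split its variables into three groups $\xi,\eta,\zeta$, the first of size $s$. Let $T$ be the tensor of coefficients of the monomials $\xi_\alpha\eta_\beta\zeta_\gamma$. Then every entry of $T$ has absolute value at most $8\bar\varphi$, and*

$$|\langle T,G\rangle|\le15\,\bar\varphi\sqrt s\,\|G\|_{\rm op}\qquad\text{for every tensor }G.$$

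**Proof.** Pass to $\pm1$ variables, keeping their names. The entries of $T/8$ are Fourier coefficients of $\varphi$, which proves the first assertion.

Multiply the three groups by signs whose product is $-1$, and average $\varphi$ over the four choices. The result is nonnegative, so

$$\tfrac18T(\xi,\eta,\zeta)\le\bar\varphi+P_1(\xi)+P_2(\eta)+P_3(\zeta), \tag{6}$$

where the $P_i$ are quadratic forms without square terms.

Normalize $G$ so that $\sqrt s\,\|G\|_{\rm op}=1$. Choose $\xi$ uniformly. The matrix $M=G(\xi,\cdot,\cdot)$ has operator norm at most 1. So do its entrywise powers, since they are submatrices of its tensor powers. With $b=\ln(1+\sqrt2)$, the matrix $(\sin(bM_{\beta\gamma}))$ therefore has norm at most $\sinh b=1$.

Given $\xi$, take two jointly Gaussian centered vectors, each with identity covariance, having this matrix as their cross-covariance. Let $\eta$ and $\zeta$ be their sign vectors. Each of $\xi,\eta,\zeta$ is uniform, so each $P_i$ has expectation zero. The arcsine formula for Gaussian signs gives $\mathbb E[\eta_\beta\zeta_\gamma\mid\xi]=(2b/\pi)M_{\beta\gamma}$. Hence

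$$\mathbb E\,T(\xi,\eta,\zeta)=(2b/\pi)\langle T,G\rangle .$$

By (6), $\langle T,G\rangle\le(4\pi/b)\bar\varphi\le15\bar\varphi$. The same bound holds for $-G$. □

**Lemma 7.** *There is a constant $0<\delta<1$ such that, for every $q$, the set*

$$\mathcal U=\{U\in\mathbb Z^{q\times q\times q}:\ \langle U,G\rangle\le720\,\delta q^{5/2}\|G\|_{\rm op}\ \text{ for all }G\}$$

*has at most $2^{q^3/20}$ elements.*

**Proof.** For $\rho>0$, the number of integer tensors of Euclidean norm at most $\rho q^{3/2}$ is at most

$$\sum_Ue^{(\rho^2q^3-|U|^2)/\rho}=\Big(e^\rho\sum_{i\in\mathbb Z}e^{-i^2/\rho}\Big)^{q^3}.$$

Fix $\rho$ so small that this is at most $2^{q^3/40}$.

Let $G$ have independent standard Gaussian entries. Taking $1/6$-nets in the three unit spheres gives $\mathbb E\|G\|_{\rm op}=O(\sqrt q)$. Thus $\mathbb E\sup_{U\in\mathcal U}\langle U,G\rangle=O(\delta q^3)$.

Sudakov's inequality [15, Section 7.4] states that $M$ points at mutual distance at least $r$ satisfy $\mathbb E\max_U\langle U,G\rangle=\Omega(r\sqrt{\log M})$. So a maximal $\rho q^{3/2}$-separated subset of $\mathcal U$ has logarithmic size $O(\delta^2\rho^{-2}q^3)$. For small $\delta$ it has at most $2^{q^3/40}$ elements. Multiplying the two bounds proves the lemma. □

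## 5. Lower bound on the rank

We construct a nonnegative cubic polynomial $F$ and a distribution $\mu$ on its zeros. An integer polynomial that is nearly maximized under $\mu$ will have to imitate $F$ on its trilinear terms. We then show that integer polynomials of intermediate size cannot do so.

Let $q$ be large. For $1\le j,k\le q$, let $p_{jk}$ be a prime in $[2^q,2^{q+1})$ and let $b_{jk}$ be an integer in $[0,2^q)$. These numbers will be chosen in Lemma 9. The vector $\omega$ consists of the $m=8q+12$ binary variables

$$x_{ri}\ \ (0\le r\le q,\ 1\le i\le4),\qquad y_j,\ w_j,\ u_j,\ v_j\ \ (1\le j\le q),\qquad s_1,\dots,s_8 .$$

Unit vectors are denoted by $e_{ri}$ and $e_j$.

A *test* consists of three families $\mathcal A,\mathcal B,\mathcal C$ of nonzero $\{0,\pm1\}$-vectors in the spaces of $x,y,w$, respectively. Within each family the supports are disjoint. The *cube* of the test consists of the points with

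$$x=x^0+\sum_{\alpha\in\mathcal A}\xi_\alpha\alpha,\qquad\xi_\alpha\in\{0,1\},$$

and with $y,w$ defined in the same way from $\mathcal B,\mathcal C$ and parameters $\eta_\beta,\zeta_\gamma$. Here $x^0$ indicates the coordinates at which some $\alpha\in\mathcal A$ equals $-1$.

We use the following tests. A family that is not specified consists of all unit vectors.

* Test 1 has $\mathcal A=\{e_{r1}-e_{r2},\ e_{r3}-e_{r4}:0\le r\le q\}$.
* Tests 2 and 3 have $\mathcal A=\{e_{r1}-e_{r-1,1}-e_{r-1,2},\ e_{r3}-e_{r-1,3}-e_{r-1,4}\}$, where $1\le r\le q$ is odd in test 2 and even in test 3.
* Tests 4 and 5 have $\mathcal A=\{e_{q3}\}$ and $\mathcal B=\{e_j-e_{j+1}\}$, where $j<q$ is odd in test 4 and even in test 5.
* Tests 6 and 7 are tests 4 and 5 with $\mathcal B$ and $\mathcal C$ interchanged.
* For each $j,k$, test $(j,k)$ has $\mathcal A=\{\alpha^{jk}\}$, $\mathcal B=\{e_j\}$ and $\mathcal C=\{e_k\}$. The entries $\alpha^{jk}_{r1}$ and $\alpha^{jk}_{r3}$ are the digits of $2^r$ in the binary expansions of $p_{jk}$ and $b_{jk}$, respectively. All other entries are zero.

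On the cube of test $\tau\le7$ we fix $s=e_\tau$ and $u=v=0$. On the cube of test $(j,k)$ we fix $s=e_8$, $u=e_j$ and $v=e_k$. Let $Z$ be the union of all the cubes.

To sample from $\mu$, choose $\tau\in\{1,\dots,8\}$ uniformly. If $\tau=8$, also choose $(j,k)$ uniformly. Then choose a uniform point of the selected cube. For a cubic polynomial $f$, define

$$\sigma(f)=\max_{\{0,1\}^m}f-\mathbb E_\mu f,\qquad\psi(f)=\text{the coefficient of }x_{q3}y_1w_1\text{ in }f.$$

**Lemma 8.** *There is a nonnegative polynomial $F$ that vanishes on $Z$, satisfies $\psi(F)=-2^q$, and has the form required in Lemma 5 with $\kappa=11$. Its encoding length is polynomial in $q$.*

**Proof.** The eleven linear forms are $s_1,\dots,s_8$, $x_{q1}$, and

$$L=\sum_r2^r(x_{r1}+x_{r2}),\qquad\bar L=\sum_r2^r(x_{r3}+x_{r4}).$$

Put

$$H=L\sum_{j,k}\frac{b_{jk}}{p_{jk}}y_jw_k-\bar L\Big(\sum_jy_j\Big)\Big(\sum_kw_k\Big).$$

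On cubes 1–3, both $L$ and $\bar L$ are constant. On cubes 4–7, we have $L=0$, and one of $\sum_jy_j$ and $\sum_kw_k$ is constant. Hence $H$ agrees on cube $\tau\le7$ with a quadratic polynomial $H_\tau$. On cube $(j,k)$ we have $H=0$. Thus $F_0=H-\sum_{\tau\le7}s_\tau H_\tau$ vanishes on $Z$.

For $\tau\le7$, cube $\tau$ is defined in the variables $x,y,w,u,v$ by integer linear equations. Let $E_\tau$ be the sum of the squares of their residuals. Put

$$\begin{aligned}E_8={}&\Big(1-\sum_ju_j\Big)^2+\Big(1-\sum_kv_k\Big)^2+\sum_jy_j(1-u_j)+\sum_kw_k(1-v_k)\\&+\sum_r(x_{r2}+x_{r4})+(1-x_{q1})\sum_{r,i}x_{ri},\\[4pt]
F_1={}&\Big(1-\sum_{\tau\le8}s_\tau\Big)^2+\sum_{\tau\le8}s_\tau E_\tau,\\[4pt]
F_2={}&s_8(L^2+\bar L^2)+\sum_{j,k}u_jv_k\big(-2p_{jk}L-2b_{jk}\bar L+(p_{jk}^2+b_{jk}^2)x_{q1}\big).\end{aligned}$$

Both $F_1$ and $F_2$ are integer valued, and $F_1\ge0$. Consider a zero of $F_1$.

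If $s=e_\tau$ with $\tau\le7$, the point lies on cube $\tau$ and $F_2=0$. Otherwise $s=e_8$, $u=e_j$ and $v=e_k$ for some $j,k$, with $y\in\{0,e_j\}$ and $w\in\{0,e_k\}$. If $x_{q1}=0$, then $x=0$ and $F_2=0$. If $x_{q1}=1$, then

$$F_2=(L-p_{jk})^2+(\bar L-b_{jk})^2,$$

which vanishes exactly when $x=\alpha^{jk}$. So on the zero set of $F_1$, the polynomial $F_2$ is nonnegative and vanishes exactly on $Z$.

Take $F=F_0+MF_2+M'F_1$, where $M$ and $M'$ are the sums of the absolute values of the coefficients of $F_0$ and of $F_0+MF_2$, respectively. Then $F\ge0$ and $F$ vanishes on $Z$. Every nonconstant monomial of $F-H$ contains a variable from $s$, $u$ or $v$. Therefore $\psi(F)=\psi(H)=-2^q$. □

**Lemma 9.** *Let $\delta$ be as in Lemma 7. For large $q$, the numbers $p_{jk},b_{jk}$ can be chosen so that every cubic polynomial $f$ with integer coefficients satisfies*

$$2^{2q}\le|\psi(f)|\le2^{q^3/20}\quad\Longrightarrow\quad\sigma(f)>\delta q^2 .$$

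**Proof.** First fix any choice of the numbers, and suppose that $\sigma=\sigma(f)\le\delta q^2$. Write $\psi=\psi(f)$. Let $T$ be the trilinear form consisting of the monomials $x_{ri}y_jw_k$ of $f$. On the cube of a test, the coefficient of $\xi_\alpha\eta_\beta\zeta_\gamma$ in $f$ is $T(\alpha,\beta,\gamma)$, because no other monomial of a cubic polynomial meets all three groups.

The nonnegative polynomial $\max f-f$ has mean at most $8\sigma$ on each of cubes 1–7, and at most $8q^2\sigma$ on each cube $(j,k)$. By Lemma 6,

$$|T(\alpha,\beta,\gamma)|\le\begin{cases}64\sigma&\text{in tests 1–7},\\64q^2\sigma&\text{in the tests }(j,k).\end{cases} \tag{7}$$

For given $j,k$, put $A_r=T(e_{r1},e_j,e_k)$ and $B_r=T(e_{r3},e_j,e_k)$. Define the integer tensor

$$U_{rjk}=A_r-2A_{r-1}\qquad(1\le r,j,k\le q).$$

We have

$$e_{r1}-2e_{r-1,1}=(e_{r1}-e_{r-1,1}-e_{r-1,2})-(e_{r-1,1}-e_{r-1,2}).$$

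So $\langle U,G\rangle$ is a signed sum of three pairings, one with the coefficient tensor of each of tests 1–3. In each pairing, $G$ is changed only by deleting slices, relabeling them, or adding zero slices. These operations do not increase $\|G\|_{\rm op}$. Since $|\mathcal A|\le4q$, Lemma 6 gives

$$\langle U,G\rangle\le3\cdot15\cdot8\sigma\cdot2\sqrt q\,\|G\|_{\rm op}.$$

Hence $U\in\mathcal U$.

By (7), both $A_r-2A_{r-1}$ and $B_r-2B_{r-1}$ are $O(\sigma)$. Tests 4–7 give $B_q=\psi+O(q\sigma)$ for all $j,k$. Working downward from $r=q$, the errors are halved at each step, so

$$A_r=2^{r-q}A_q+O(\sigma),\qquad B_r=2^{r-q}\psi+O(q\sigma).$$

Test $(j,k)$ now yields $2^{-q}(p_{jk}A_q+b_{jk}\psi)=O(q^2\sigma)$. Since $p_{jk}\ge2^q$, we get $|A_q+b_{jk}\psi/p_{jk}|\le q^5$ for large $q$. Also $A_q=2^qA_0+\sum_r2^{q-r}U_{rjk}$, and $A_0$ is an integer. Thus

$$\operatorname{dist}\Big(\frac{b_{jk}\psi}{p_{jk}}+\sum_r2^{q-r}U_{rjk},\ 2^q\mathbb Z\Big)\le q^5\qquad\text{for all }j,k. \tag{8}$$

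Now choose all $p_{jk}$ and $b_{jk}$ independently and uniformly from their ranges. The set $\mathcal U$ does not depend on this choice. Fix $U\in\mathcal U$ and an integer $\psi$ with $2^{2q}\le|\psi|\le2^{q^3/20}$.

Call a prime $p\in[2^q,2^{q+1})$ *bad* if $\operatorname{dist}(d\psi/p,2^q\mathbb Z)\le2q^5$ for some integer $1\le d\le2^{q/4}$. A bad prime divides an integer within $4q^5$ of $d\psi/2^q$. There are at most $2^{q/4}(8q^5+1)$ such integers. Each is nonzero and has absolute value at most $2^{q^3}$, so it has at most $q^2$ prime factors in our range. By Chebyshev's estimate the range contains $\Omega(2^q/q)$ primes. Hence $p_{jk}$ is bad with probability at most $2^{-q/2}$.

If $p_{jk}$ is not bad, any two values of $b_{jk}$ that satisfy the inequality in (8) differ by more than $2^{q/4}$. So for given $j,k$ this inequality holds with probability at most

$$2^{-q/2}+2^{1-q/4}\le2^{-q/5}.$$

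By independence, (8) holds with probability at most $2^{-q^3/5}$. There are at most $2^{1+q^3/10}$ pairs $(U,\psi)$. Some choice of the numbers therefore violates (8) for every pair, and this choice proves the lemma. □

**Theorem 10.** *There is a constant $c>0$ with the following property. For every sufficiently large $n$ there is an SRFLP instance with $n$ departments and encoding length polynomial in $n$ such that*

$$\min_{\lambda\in Q^{(t)}}\sum_{i<j}c_{ij}z_{ij}(\lambda)<\min_\pi\sum_{i<j}c_{ij}z_{ij}^\pi\qquad\text{for all }t\le cn^5,$$

*whenever $Q$ is a relaxation described by inequalities $a\cdot\lambda\le\beta$ with $a\in\mathbb Z^{n'}$ and $\|a\|_\infty\le2^{cn^3}$.*

**Proof.** Let $q$ be the largest integer with $96(8q+12)+1\le n$, so that $q=\Theta(n)$. Choose $p_{jk},b_{jk}$ by Lemma 9, and apply Lemma 5 to the polynomial $F$ of Lemma 8. The optimal cost is $C_0$.

For $a\in\mathbb Z^{n'}$, the function $f_a(\omega)=a\cdot\lambda^{\pi(\omega)}$ is a cubic polynomial with integer coefficients. Put

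$$\Delta=\sum_\omega(-1)^{3-|\omega|}\lambda^{\pi(\omega)},$$

where $\omega$ runs over the eight points supported on $\{x_{q3},y_1,w_1\}$ and $|\omega|$ is the number of ones. Then $a\cdot\Delta=\psi(f_a)$ and $\|\Delta\|_\infty\le4$. Define

$$\lambda(\varepsilon)=\mathbb E_\mu\lambda^{\pi(\omega)}+\varepsilon\Delta .$$

This is an affine combination of the points $\lambda^{\pi(\omega)}$. Its cost is therefore

$$C_0+\mathbb E_\mu F+\varepsilon\psi(F)=C_0-2^q\varepsilon .$$

It suffices to show that $Q^{(t)}$ contains such a point with $\varepsilon>0$.

Let $\Gamma=\delta q^2$, let $\Lambda=2^{q^3/20}$, and let $M(a)=\max_{\lambda\in K}a\cdot\lambda$, which is an integer. We claim that for $\Gamma/\Lambda\le\varepsilon\le2^{-4q}$ and every integer vector $a$,

$$a\cdot\lambda(\varepsilon)>M(a)\quad\Longrightarrow\quad\varepsilon\,a\cdot\Delta\ge\Gamma. \tag{9}$$

Write $\psi=a\cdot\Delta$. The hypothesis gives $\varepsilon\psi>\sigma(f_a)\ge0$, so $\psi$ is a positive integer. There are three cases.

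(i) If $\psi>\Lambda$, then $\varepsilon\psi\ge\Gamma$ by the lower bound on $\varepsilon$.

(ii) If $2^{2q}\le\psi\le\Lambda$, Lemma 9 gives $\varepsilon\psi>\sigma(f_a)>\Gamma$.

(iii) If $\psi<2^{2q}$, apply Lemma 9 to $2^{2q}f_a$. It gives $\sigma(f_a)>2^{-2q}\Gamma\ge2^{-2q}\ge\varepsilon\psi$, a contradiction.

This proves (9).

Put $\varepsilon_t=\Lambda^{-1/2}(1-1/\Gamma)^t$. We have $\varepsilon_t\ge\Lambda^{-1/2}e^{-2t/\Gamma}$ and $\Gamma\ln\Lambda=\Theta(n^5)$. So if $c$ is small, $\varepsilon_t$ lies in the range of (9) for all $t\le cn^5$. We prove by induction that $\lambda(\varepsilon_t)\in Q^{(t)}$ for these $t$.

For $t=0$, consider a defining inequality $a\cdot\lambda\le\beta$ of $Q$. If $c$ is small, then

$$\varepsilon_0\,a\cdot\Delta\le4n'2^{cn^3}\Lambda^{-1/2}<\Gamma .$$

By (9), $a\cdot\lambda(\varepsilon_0)\le M(a)\le\beta$.

Suppose that $\lambda(\varepsilon_t)\in Q^{(t)}$. Let $a$ be any integer vector, and let $\beta$ be the maximum of $a\cdot\lambda$ over $Q^{(t)}$. If $a\cdot\lambda(\varepsilon_t)\le M(a)$, then $\lambda(0)\in K$ implies

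$$a\cdot\lambda(\varepsilon_{t+1})\le M(a)\le\lfloor\beta\rfloor .$$

Otherwise (9) gives

$$a\cdot\lambda(\varepsilon_{t+1})=a\cdot\lambda(\varepsilon_t)-\frac{\varepsilon_t\,a\cdot\Delta}{\Gamma}\le\beta-1\le\lfloor\beta\rfloor .$$

Thus $\lambda(\varepsilon_{t+1})\in Q^{(t+1)}$, which completes the induction. □

**Corollary 11.** *For a sufficiently small constant $c'>0$, each of the following relaxations has rank $\Theta(n^5)$:*

*(i) the polytope $R$;*

*(ii) the polytope $R$ with all inequalities (5) added;*

*(iii) the polytope $R$ with all valid inequalities added that have at most $c'n^3/\log n$ nonzero coefficients.*

**Proof.** The systems in (i) and (ii) have coefficients in $\{0,\pm1\}$. For (iii), a valid inequality supported on $s$ coordinates is implied by any description of the projection of $K$ onto those coordinates. By (F2), such a description exists with coefficients at most $2^{cn^3}$ when $s\le c'n^3/\log n$ and $c'$ is small. Now apply Theorems 4 and 10. □

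## 6. Conclusions

We determined the Chvátal rank of the triplet formulation up to a constant factor. The facets in [12] do not change its order. Neither does any future class of inequalities whose integer coefficients are at most $2^{cn^3}$. The same holds for all valid inequalities whose variables share one middle department, since these have only $O(n^2)$ terms. In contrast, Lemma 1 and sequential convexification [4] show that $O(n^2)$ rounds of lift-and-project cuts suffice.

Our lower bound concerns exact optimization. The instance uses exponentially large numbers and the gap we exhibit is tiny, so the result does not conflict with the computations in [1]. It remains open how many rounds are needed to reach the optimal value when the lengths and weights are polynomially bounded integers.
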